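# HCor: the exact limit of profile-based similarity measures between two genes in a Gaussian module model

Claude

*Autonomous unpublished manuscript*

## Summary

The topological overlap measure (*TOM*) and the correlation of correlations (*CCor*) compare two genes through their profiles of correlations with all other genes. We determine how much any measure of this kind can gain over the Pearson correlation. The setting is a Gaussian model with $n$ samples, $p$ background genes and independent modules with within-module correlation of order $\rho$. We assume that $n\rho\to\infty$, that $n\rho^2$ is bounded, that $p$ is at most polynomial in $n$, and that no single module dominates the noise. The best limiting ROC curve over all profile-based measures is then binormal, with an explicit index. A new measure, *HCor*, whose weights depend on the model parameters, comes arbitrarily close to this curve. In this regime no profile-based measure improves on the Pearson correlation for modules of size $o(\sqrt p)$. For equal modules we find the exact exponent of $1/\rho$ in the required sample size, and show that *CCor* can miss it.

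**Keywords:** similarity measure; co-expression; gene module; topological overlap measure; ROC curve; spherical harmonics; Gaussian integration by parts

## 1. Introduction

Co-expression analysis groups genes into modules that are expected to share a function. Its input is a similarity score for each pair of genes, and the choice of score affects every later step (Song et al., 2012).

Pairwise scores, such as the Pearson correlation *PCor* (Eisen et al., 1998), use the two genes alone. Network-based scores also ask whether the two genes relate to the rest of the genome in the same way. *TOM* counts their weighted common neighbors (Zhang and Horvath, 2005; Langfelder and Horvath, 2008). *CCor* correlates their two vectors of correlations, and *mCCor* reweights the entries of these vectors (Hu and Zhao, 2016). All three are computed from two rows of the sample correlation matrix. We call such scores *profile measures*.

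Hu and Zhao (2016) set the goal of proving that a network-based measure separates within-module pairs from between-module pairs better than a pairwise one. They gave a concentration inequality for a Gaussian approximation of *CCor*, and compared measures by the area under the ROC curve (AUC) in simulations. They observed that small modules are difficult for *CCor*, left the choice of weights open, and noted that *TOM* is hard to analyze. Behind these points is one question: how well can the profiles of two genes separate the two kinds of pairs, and which measure does it best?

In this article we answer the question for a Gaussian module model with weak correlations. We derive the exact limiting ROC curve of the best profile measure. The upper bound covers every function of the profiles, including every weighting of *TOM* and *mCCor*, and needs no computational assumption. We construct a measure that approaches the bound, and we also derive the ROC curve of *CCor* itself.

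Section 2 gives the model and defines *HCor*. Section 3 states the theorems, and Section 4 turns them into sample sizes. Related work and limitations are discussed in Section 5. All proofs are in the Supplementary Materials.

## 2. Model

### 2.1 Profile measures

We compare genes $i$ and $j$ in the presence of $p$ other genes, indexed by $k$. There are $M\ge2$ modules. The expression of a gene in module $c$ across $n$ samples is

$$X=\sqrt{\rho_c}\,Z_c+\sqrt{1-\rho_c}\,\varepsilon\in\mathbb R^n. \tag{1}$$

The module factors $Z_c$ and the gene-specific noises $\varepsilon$ are independent $N(0,I_n)$ vectors. Each of the $p$ other genes belongs to module $c$ with probability $\pi_c$, independently, and $m_c=p\pi_c$ is the expected module size. A module with $\rho_c=0$ represents unclustered genes. We test

$$H_0:\ i\text{ is in module 1 and }j\text{ in module 2},\qquad H_1:\ \text{both are in module 1}.$$

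We take $m_1=m_2=m$ and $\rho_1=\rho_2=\rho$, so that the two modules cannot be told apart by size or strength. The other modules may be unbalanced.

Write $r_{kl}=\langle X_k,X_l\rangle/(|X_k||X_l|)$. Centering each gene, as one does when means are unknown, gives the same model with $n-1$ samples. A *profile measure* is any function, possibly randomized, of

$$X_i,\quad X_j,\quad\text{and}\quad\big(r_{ik},\,r_{jk},\,|X_k|\big)_{k=1}^p. \tag{2}$$

It may use the true parameters. The class contains *PCor*, *CCor*, *mCCor*, *TOM* with any adjacency function of the correlation, and the COD statistic of Bunea et al. (2020). In particular, *CCor* is the sample correlation of $(r_{ik})_k$ and $(r_{jk})_k$. A *profile test* is a test based on (2).

Define

$$\tau=n\rho^2,\qquad V_\ell=\sum_{c\ge3}m_c^2\rho_c^{\ell},\qquad v_\ell=p+V_\ell .$$

All parameters may vary with $n$. We make two assumptions.

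**(A1)** $n,p\to\infty$, with $p\le n^A$ for a fixed $A\ge1$. Also $n\rho\to\infty$ and $\tau=O(1)$. Each $\rho_c$ is zero or lies in $[\rho/C_0,C_0\rho]$, for a fixed $C_0$.

**(A2)** $\max_{c\ge3}m_c^2\rho_c^2=o(v_2)$.

Bounded $\tau$ is the range in which the AUC of *PCor* stays away from 1. Assumption (A2) says that no single background module dominates the noise. It holds for equal modules when $M\to\infty$, and for any modules when $V_2=o(p)$.

### 2.2 *HCor*

We first remove from the profiles the part that is caused by $r_{ij}$:

$$U_k=\sqrt n\begin{pmatrix}1&r_{ij}\\ r_{ij}&1\end{pmatrix}^{-1/2}\begin{pmatrix}r_{ik}\\ r_{jk}\end{pmatrix}.$$

Let $\Delta$ be the Laplacian. For integers $a,b\ge0$ with $\ell=a+b\ge1$, put

$$g_{ab}(u)=\frac1{\sqrt{a!\,b!}}\sum_{l=0}^{\lfloor\ell/2\rfloor}\frac{(-1/2)^l}{l!}\prod_{h=1}^l\frac{n}{n+2\ell-2-2h}\ \Delta^l(u_1^au_2^b). \tag{3}$$

These are spherical harmonics. For example, $g_{11}=u_1u_2$ and $g_{21}=\{u_1^2-n/(n+2)\}u_2/\sqrt2$. As $n\to\infty$, $g_{ab}$ tends to $h_a(u_1)h_b(u_2)$, where $h_a$ is the orthonormal Hermite polynomial. Let

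$$S_{ab}=\sum_kg_{ab}(U_k),\qquad \bar S_{ab}=\frac{m\tau^{\ell/2}}{\sqrt{a!\,b!}}.$$

The *harmonic correlation of correlations* of order $L\ge2$ is

$$HCor_L=n\rho\,r_{ij}+\sum_{a,b\ge1,\ a+b\le L}\frac{\bar S_{ab}}{v_{a+b}}\,S_{ab}. \tag{4}$$

The motivation is as follows. Under $H_1$, about $m$ of the points $U_k$ are shifted by $(\sqrt\tau,\sqrt\tau)$. Under $H_0$, about $m$ are shifted by $(\sqrt\tau,0)$ and another $m$ by $(0,\sqrt\tau)$. Only the terms with $a,b\ge1$ distinguish these patterns. Every other module is shifted at random, which adds $V_\ell$ to the sampling variance $p$ of a term of degree $\ell$. Raising the degree suppresses this interference, but it also weakens the signal when $\tau$ is small.

## 3. Theoretical Results

Let $\Phi$ be the standard normal distribution function. We say that a measure has *index* $d$ if, at each fixed false positive rate $u\in(0,1)$, its true positive rate is $\Phi\{\Phi^{-1}(u)+d\}+o(1)$. Its AUC is then $\Phi(d/\sqrt2)+o(1)$. The index of *PCor* is $\sqrt\tau$. Define

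$$d^2=\tau+\sum_{\ell\ge2}\frac{2^\ell-2}{\ell!}\cdot\frac{m^2\tau^\ell}{p+V_\ell}, \tag{5}$$

and let $d_L^2$ be the same expression with the sum stopped at $\ell=L$.

**THEOREM 1:** *Assume (A1) and (A2). For each $u\in(0,1)$, the largest power of a profile test of level $u$ is*

$$\Phi\{\Phi^{-1}(u)+d\}+o(1).$$

*The largest AUC of a profile measure is $\Phi(d/\sqrt2)+o(1)$.*

**THEOREM 2:** *Assume (A1) and (A2). For each fixed $L\ge2$, $HCor_L$ has index $d_L$. Moreover, $\limsup_n(1-d_L/d)\to0$ as $L\to\infty$. If $\tau\to0$, then $d_L/d\to1$ for every fixed $L>2A$.*

The second term of (5) is all that the profiles add to the pairwise correlation. It is at most $(m^2/p)(e^\tau-1)^2$. Hence, under (A1) and (A2), no profile measure has a better limiting ROC curve than *PCor* when $m=o(\sqrt p)$.

On the other hand, $v_\ell\sim p$ for $\ell>2A$. So if $\tau$ stays away from zero and $m/\sqrt p\to\infty$, then $d\to\infty$. In that case *HCor* separates the hypotheses perfectly while *PCor* does not.

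**THEOREM 3:** *Assume (A1), (A2) and $m\tau=o(p)$. Then CCor has index*

$$d_C=\sqrt\tau\;\frac{1+n\rho\,m/p}{\sqrt{1+n/p}}. \tag{6}$$

When $p\gg n$, *CCor* thus multiplies the index of *PCor* by $1+n\rho m/p$. This confirms the advantage reported by Hu and Zhao (2016). It also accounts for their difficulty with small modules, since the gain vanishes when $m/p\ll1/(n\rho)$.

The proof shows that *CCor* is approximately $r_{ij}+S_{11}/p$ plus a constant. It is therefore limited in two ways. It uses only degree two, and it can give $r_{ij}$ far more weight than (4) does.

## 4. Sample Size Comparison

Suppose now that all modules are equal, so that $\pi_c=1/M$ and $\rho_c=\rho$. Let $\rho\to0$, with

$$m=\rho^{-\mu+o(1)},\qquad M=\rho^{-\kappa+o(1)},\qquad n=\rho^{-t+o(1)},$$

where $\mu,\kappa>0$ and $1<t<2$ are fixed. The AUC of *PCor* tends to $1/2$ throughout this range. Define

$$t^*=1+\inf_{\ell\ge2}\frac{\kappa+(\ell-\mu)_+}{\ell},\qquad t_C=\max\Big\{\frac{4+2\kappa}3,\ 2-\frac{\mu-\kappa}2\Big\}.$$

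**COROLLARY 1:** *In this setting the following hold.*

*(a) If $t<t^*$, the AUC of every profile measure tends to $1/2$.*

*(b) If $t>t^*$, there is a fixed $\ell$ for which the rule $S_{1,\ell-1}>\bar S_{1,\ell-1}/2$ classifies all pairs of genes correctly, with probability tending to one. This takes $O(np^2+p^3)$ operations.*

*(c) The AUC of CCor tends to $1/2$ if $t<t_C$, and to $1$ if $t>t_C$.*

*(d) If $\mu\le\kappa$, then $t^*=2$. If $\mu>\kappa$, then $1+\kappa/\mu\le t^*<2$, with equality on the left when $\mu\ge2$ is an integer.*

Profile measures therefore pass from guessing to exact recovery at a single exponent. Note that $1+\kappa/\mu$ is the limit of $\log p/\log m$. For integer $\mu\ge2$ with $\mu>\kappa$, the required sample size is

$$n=\rho^{-\log p/\log m+o(1)},$$

and the best degree is $\ell=\mu$, the value at which $m\rho^\ell\approx1$. Table 1 gives examples.

**Table 1.** *Exponent of $1/\rho$ in the required sample size.*

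| $(\mu,\kappa)$ | *PCor* | *CCor* | Best profile measure | Best degree |
|---|---|---|---|---|
| $(1,1)$ | $2$ | $\ge2$ | $2$ | no gain |
| $(1,1/2)$ | $2$ | $7/4$ | $7/4$ | $2$ |
| $(2,1/2)$ | $2$ | $5/3$ | $5/4$ | $2$ |
| $(2,1)$ | $2$ | $\ge2$ | $3/2$ | $2$ |
| $(4,2)$ | $2$ | $\ge2$ | $3/2$ | $4$ |

The barrier in (a) belongs to profile measures and not to the data. Theorem 2 of Even et al. (2024), applied to (1), concerns exact $K$-means. It bounds the misclassified fraction by $\exp\{-c\min(n\rho,mn\rho^2)\}$ with high probability, once this minimum exceeds a constant times $\log M$. That procedure, which is NP-hard in general, therefore succeeds for $t>\max(1,2-\mu)$. This value is always below $t^*$.

## 5. Discussion

We have found the exact limiting performance of profile measures in model (1), together with weights that approach it. For modules much smaller than $\sqrt p$, no retuning of *TOM* or *mCCor* can improve the limiting ROC curve beyond that of *PCor*. For larger modules the gain in sample size can be polynomial, and obtaining it can require polynomials of degree greater than two.

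Several lines of work are close to ours. Bunea et al. (2020) found minimax separation rates for variable clustering, up to constants. Their COD method is a profile measure, and its guarantee requires $n\rho^2\gtrsim\log p$ in model (1). Even et al. (2024) and Carpentier and Verzelen (2026a, 2026b) studied Gaussian mixture clustering through low-degree polynomials of the whole data matrix. The boundary $M\approx\sqrt p$ already appears in the bounds of Even et al. (2024). Higher-order moment methods were used for clustering by Liu and Li (2022) and Carpentier and Verzelen (2026a). Those methods lie outside our class, and we do not claim that *HCor* is optimal among polynomial-time methods. Our bound concerns arbitrary functions of a restricted part of the data, and gives the whole ROC curve. Moitra and Wein (2023) pursued exact ROC curves for another restricted class, computationally efficient tests in a spiked matrix model.

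When $V_\ell=0$, the series in (5) is a two-dimensional form of the chi-squared calculation for sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). Kotekal and Gao (2021) studied sparse detection with random effects on known groups. Here the groups are hidden. The main step of our proof shows that no nonlinear function of the profiles can undo their interference. It combines integration by parts from the Malliavin calculus (Nourdin and Peccati, 2012) with a differential inequality of the kind used in Gaussian isoperimetry (Bakry and Ledoux, 1996).

The results have limitations. First, they are asymptotic, with relative errors that may decay as slowly as $(n\rho)^{-1/2}$ or more slowly. We report no simulations or data analysis. Second, the weights in (4) use the model parameters, and we have not studied their estimation. Third, we do not treat $\tau\to\infty$. There *PCor* already has AUC near one, but profiles may still reduce very small error rates. Finally, the modules in (1) are independent. The upper bound in Theorem 1 extends to a common between-module correlation (Remark 1 below), but we prove attainment only without it.

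## Supplementary Materials

### Web Appendix A: Preliminaries

Assume (A1) and put $s=\sqrt{n\rho}$. Then

$$s\to\infty,\qquad s=O(n^{1/4}),\qquad s^2\rho=\tau,\qquad \rho\le\tau,\qquad \rho=O(n^{-1/2}).$$

Let $\gamma=N(0,I_n)$. The norm $\|\cdot\|_q$ is the $L^q$ norm over all random quantities, with any free argument $x$ drawn independently from $\gamma$. The exponent $q\ge2$ is arbitrary but fixed. Constants may depend on $q$ but not on $n$.

**Conditioning.** Let $\mathcal G$ be the event that $\big||X_i|/\sqrt n-1\big|$, $\big||X_j|/\sqrt n-1\big|$ and $|r_{ij}|$ are all at most $n^{-1/3}$. By Bernstein's inequality, $P(\mathcal G^c)\le Ce^{-cn^{1/3}}$ under both hypotheses. Unless stated otherwise, we condition on $(X_i,X_j)\in\mathcal G$, and all bounds are uniform over $\mathcal G$.

Take the symmetric orthonormalization of $X_i/|X_i|$ and $X_j/|X_j|$ as the first two coordinate axes. Then $U_k=\sqrt n(X_{k1},X_{k2})/|X_k|$, and (2) depends on $X_k$ only through $(X_{k1},X_{k2},|X_k|)$.

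The factors $Z_c$, $c\ge3$, remain independent with law $\gamma$. Let $G_1,G_2\sim\gamma$ be independent. The conditional law of $(Z_1,Z_2)$ is that of $(z_1,z_2)$ under $H_0$ and that of $(z_3,z_4)$ under $H_1$, where

$$z_1=\sqrt\rho X_i+\sqrt{1-\rho}\,G_1,\qquad z_2=\sqrt\rho X_j+\sqrt{1-\rho}\,G_2,$$

$$z_3=\frac{\sqrt\rho(X_i+X_j)}{1+\rho}+\sqrt{\frac{1-\rho}{1+\rho}}\,G_1,\qquad z_4=G_2.$$

Each has the form $w+\sigma G$, where $1-2\rho\le\sigma^2\le1$ and $w$ lies in the plane of the first two axes. Up to $O(n^{-1/3})$, the four values of $w/s$ are

$$(1,0),\quad(0,1),\quad(1,1),\quad(0,0). \tag{7}$$

**A basis.** Let $\mathcal L_f$ be the orthonormal Laguerre polynomials of the $\chi^2_{n-2}$ law. For $\alpha=(a,b,f)$ put

$$\psi_\alpha(x)=h_a(x_1)h_b(x_2)\mathcal L_f(x_3^2+\dots+x_n^2),\qquad|\alpha|=a+b+2f.$$

These functions form an orthonormal basis of the functions of $(x_1,x_2,|x|)$ in $L^2(\gamma)$. At most $(\ell+1)^2$ indices have $|\alpha|=\ell$. Since $\psi_\alpha$ lies in the Hermite chaos of order $|\alpha|$,

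$$E\psi_\alpha(\sqrt\rho\,z+\sqrt{1-\rho}\,G)=\rho^{|\alpha|/2}\psi_\alpha(z),\qquad(x\cdot\nabla-\Delta)\psi_\alpha=|\alpha|\psi_\alpha.$$

Hypercontractivity states that $\|P\|_q\le(q-1)^{\ell/2}\|P\|_2$ for polynomials of degree at most $\ell$ in Gaussian variables (Janson, 1997, Chapter 5). Applying it to each partial derivative and using Minkowski's inequality gives, for $\alpha\neq0$,

$$\|\psi_\alpha\|_q+\big\||\nabla\psi_\alpha|\big\|_q+\big\||\nabla^2\psi_\alpha|\big\|_q\le C^{|\alpha|}, \tag{8}$$

with Euclidean and Frobenius norms inside.

**A path of models.** For $\lambda\in[0,1]$ let

$$\nu_\lambda(\psi)=(1-\lambda)\{\psi(z_1)+\psi(z_2)\}+\lambda\{\psi(z_3)+\psi(z_4)\},\qquad\nu=\nu_1-\nu_0,$$

$$F_\lambda(x)=1+\frac1p\sum_{\alpha\ne0}\Big\{\sum_{c\ge3}m_c\rho_c^{|\alpha|/2}\psi_\alpha(Z_c)+m\rho^{|\alpha|/2}\nu_\lambda(\psi_\alpha)\Big\}\psi_\alpha(x). \tag{9}$$

This is the density, with respect to $\gamma$, of a Gaussian mixture averaged over the rotations that fix the first two axes. It is positive and smooth in the $Z_c$. The averaging does not change the law of (2).

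We may therefore suppose that, given the factors $(Z_c)_{c\ge3}$ and $z_1,\dots,z_4$, the $X_k$ are independent with density $F_y$ under $H_y$. We write $E_\lambda$ for expectation when their density is $F_\lambda$.

Put $\theta_\alpha=(a!\,b!)^{-1/2}$ if $a,b\ge1$ and $f=0$, and $\theta_\alpha=0$ otherwise.

**LEMMA 1:**

*(i) For fixed $\alpha$ with $|\alpha|=\ell\ge2$, $\|\nu(\psi_\alpha)-s^\ell\theta_\alpha\|_q=O(s^{\ell-1})$. For $|\alpha|=1$, $\|\nu(\psi_\alpha)\|_q=O(\rho s)$.*

*(ii) For fixed $K,\ell_0\ge1$ and $z\in\{z_1,\dots,z_4\}$,*

$$\sum_{|\alpha|\ge\ell_0}K^{|\alpha|}\rho^{|\alpha|/2}\|\psi_\alpha(z)\|_q=O(\tau^{\ell_0/2}).$$

*(iii) $\|F_\lambda-1\|_q=O\{\sqrt\rho+(m\tau/p)^{1/2}\}$, uniformly in $\lambda$.*

*Proof.* The density of $\sigma G$ with respect to $\gamma$ has squared $L^2$ norm $\{1-(1-\sigma^2)^2\}^{-n/2}=O(1)$. By Cauchy–Schwarz and (8), $\|\psi_\alpha(\sigma G)\|_q\le C^{|\alpha|}$. The Hermite addition formula gives

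$$\psi_\alpha(w+\sigma G)=\sum_{k\le a,\ k'\le b}\binom ak^{1/2}\binom b{k'}^{1/2}\frac{w_1^kw_2^{k'}}{\sqrt{k!\,k'!}}\,\psi_{(a-k,\,b-k',\,f)}(\sigma G). \tag{10}$$

The terms with $k+k'<\ell$ are $O(s^{\ell-1})$. A term with $k+k'=\ell$ occurs only if $f=0$, and it equals $w_1^aw_2^b/\sqrt{a!\,b!}$. The signed sum of $w_1^aw_2^b$ over the four points (7) is $1-\mathbf 1\{b=0\}-\mathbf 1\{a=0\}$. As $n^{-1/3}=O(1/s)$, this proves (i) for $\ell\ge2$. For $\ell=1$, use

$$z_3+z_4-z_1-z_2=-\frac{\rho^{3/2}}{1+\rho}(X_i+X_j)+O(\rho)G_1+O(\rho)G_2.$$

By (10), $\|\psi_\alpha(z)\|_q\le C^\ell\sum_{k\le\ell}s^k/\sqrt{k!}$. The sum in (ii) is therefore at most

$$\sum_{k+l\ge\ell_0}\frac{(C\sqrt\tau)^k(C\sqrt\rho)^l}{\sqrt{k!}}.$$

This is $O(\tau^{\ell_0/2})$, because $\rho\le\tau=O(1)$ and $\rho\to0$.

Finally, apply the triangle inequality to (9), using (8) and (ii) with $\ell_0=1$. The result is $O(\sqrt\rho+m\sqrt\tau/p)$, and $m\sqrt\tau/p\le(m\tau/p)^{1/2}$. ∎

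### Web Appendix B: The upper bound in Theorem 1

It suffices to argue along subsequences. There is nothing to prove if $d\to\infty$, so assume that $\tau$ and $D^2=d^2-\tau$ converge. We may also assume one of two cases.

- **Case I:** $V_2/p\to0$.
- **Case II:** $V_2/p$ is bounded away from zero.

Fix an integer $L>2A$. Since $V_\ell\le p^2(C_0\rho)^\ell$, for every fixed $K$ we have

$$\sum_{\ell\ge L}K^\ell\sqrt{V_\ell/p}\to0. \tag{11}$$

Below, $\ell$ stands for $|\alpha|$. Put

$$\delta_\alpha=\frac{m\tau^{\ell/2}\theta_\alpha}{\sqrt{v_\ell}},\qquad\hat\delta_\alpha=\frac{m\rho^{\ell/2}\nu(\psi_\alpha)}{\sqrt{v_\ell}}.$$

Then $\sum_\alpha\delta_\alpha^2=D^2$. As $D$ is bounded, $m\tau^{\ell/2}=O(\sqrt{v_\ell})$ for each fixed $\ell\ge2$. Lemma 1(i) gives

$$\|\hat\delta_\alpha-\delta_\alpha\|_q\to0\quad\text{for each fixed }\alpha\ne0. \tag{12}$$

For $\ell=1$ this uses $m\rho\sqrt\tau=m\tau/\sqrt n=o(\sqrt{v_2})$ and $v_1\ge v_2$.

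Also, $m\tau/p=O(\sqrt{v_2}/p)=O(p^{-1/2}+\rho)$. By Lemma 1(iii), $\|F_\lambda-1\|_q=O(p^{-c})$ for a constant $c>0$ that does not depend on $q$. Markov's inequality with a large $q$ yields

$$(P\otimes\gamma)(F_\lambda<1/2)=O(p^{-2}). \tag{13}$$

Let $\varphi\in[0,1]$ be a profile test. We will write the derivative of its rejection probability along the path as $E_\lambda(\varphi W_\lambda)$, with $W_\lambda$ nearly $N(0,D^2)$. The ordinary score is too large for this purpose. We reduce it by moving the background factors so that they absorb part of the change in $F_\lambda$.

**Step 1: Moving the background factors.** Consider Case II, and let $\mathcal A=\{\alpha:1\le|\alpha|\le L\}$. For all $\alpha\ne0$ put

$$\omega_{c\alpha}=\frac{m_c\rho_c^{\ell/2}}{\sqrt{V_\ell}},\qquad B_\alpha=\sum_{c\ge3}\omega_{c\alpha}\psi_\alpha(Z_c).$$

Then $\sum_c\omega_{c\alpha}^2=1$. By (A2) and the comparability of the nonzero $\rho_c$, we have $\bar\omega=\max_{c,\,\alpha\in\mathcal A}\omega_{c\alpha}\to0$.

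From now on, the gradient of a function of the factors is taken with respect to $(Z_c)_{c\ge3}$. For $\alpha,\beta\in\mathcal A$ define

$$\Gamma_{\alpha\beta}=\nabla B_\alpha\cdot\nabla B_\beta=\sum_c\omega_{c\alpha}\omega_{c\beta}\,(\nabla\psi_\alpha\cdot\nabla\psi_\beta)(Z_c).$$

Its mean is $\Lambda=\operatorname{diag}(|\alpha|)$. By (8) and the Marcinkiewicz–Zygmund inequality, $\|\Gamma_{\alpha\beta}-\Lambda_{\alpha\beta}\|_q=O(\bar\omega)$.

Choose a fixed smooth function $\chi=\chi(\Gamma)\in[0,1]$ that equals 1 near $\Lambda$ and is supported in a compact set of positive definite matrices. Then $\|1-\chi\|_q\to0$. On the support of $\chi$, define the vector field

$$\Xi=\sum_{\beta\in\mathcal A}(\Gamma^{-1}\zeta)_\beta\nabla B_\beta,\qquad\zeta_\alpha=\hat\delta_\alpha\sqrt{V_\ell/v_\ell}.$$

By construction, $\Xi\cdot\nabla B_\alpha=\zeta_\alpha$ exactly for $\alpha\in\mathcal A$. For every $\alpha\neq0$, (8) and Cauchy–Schwarz give

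$$\|\chi\,\Xi\cdot\nabla B_\alpha\|_q\le C^{|\alpha|}. \tag{14}$$

In Case I, set $\mathcal A=\emptyset$, $\Xi=0$ and $\chi=1$.

**Step 2: Integration by parts.** Let $\Pi(\lambda)=E_\lambda(\chi\varphi)$, which differs from $E_\lambda\varphi$ by $o(1)$. Let $\Psi_\lambda$ be the conditional expectation of $\varphi$ given the factors. It is a polynomial in $\lambda$, and it is smooth in the $Z_c$ with bounded gradient. Write

$$\Pi'(\lambda)=E(\chi\,\Xi\cdot\nabla\Psi_\lambda)+E\{\chi(\partial_\lambda-\Xi\cdot\nabla)\Psi_\lambda\}.$$

Apply Gaussian integration by parts to the first term, and differentiate the product density in the second. This gives $\Pi'(\lambda)=E_\lambda(\varphi W_\lambda)$, where $W_\lambda=W'+W''$ and

$$W'=\sum_{\beta\in\mathcal A}\big(|\beta|\eta_\beta B_\beta-\nabla\eta_\beta\cdot\nabla B_\beta\big),\qquad\eta=\chi\Gamma^{-1}\zeta,$$

$$W''=\frac\chi{\sqrt p}\sum_k\frac{R(X_k)}{F_\lambda(X_k)},\qquad R=\sqrt p\,(\partial_\lambda-\Xi\cdot\nabla)F_\lambda.$$

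The matrix $\chi\Gamma^{-1}$ is a smooth, compactly supported function of $\Gamma$. The vector $\zeta$ does not depend on the background factors. Each $\nabla\Gamma_{\alpha\alpha'}\cdot\nabla B_\beta$ is a sum over $c$ with weights $\omega_{c\alpha}\omega_{c\alpha'}\omega_{c\beta}$, so its $L^q$ norm is $O(\bar\omega)$ by (8). Thus $\nabla\eta_\beta\cdot\nabla B_\beta\to0$ and $|\beta|\eta_\beta-\zeta_\beta\to0$ in every $L^q$. With (12),

$$W'=\sum_{\alpha\in\mathcal A}\delta_\alpha\sqrt{V_\ell/v_\ell}\,B_\alpha+o_{L^1}(1). \tag{15}$$

**Step 3: The remaining score.** By (9), $R=\sum_{\alpha\ne0}R_\alpha\psi_\alpha$, where

$$R_\alpha=p^{-1/2}\big(\sqrt{v_\ell}\,\hat\delta_\alpha-\sqrt{V_\ell}\;\Xi\cdot\nabla B_\alpha\big).$$

Put $R^\circ=\sum_\alpha\delta_\alpha\sqrt{p/v_\ell}\,\psi_\alpha$, which is a nonrandom function. We claim that

$$\|R^\circ\|_q=O(1),\qquad\|\chi R-R^\circ\|_q\to0. \tag{16}$$

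We first check that each fixed coefficient of $\chi R-R^\circ$ tends to zero in $L^q$.

- For $\alpha\in\mathcal A$, the choice of $\Xi$ gives $R_\alpha=\hat\delta_\alpha\sqrt{p/v_\ell}$. Apply (12).
- For $\ell>L$, apply (11), (12) and (14).
- In Case I, $v_\ell/p\to1$ for $\ell\ge2$, so (12) applies again. For $\ell=1$, $\|R_\alpha\|_q=O(m\tau/\sqrt{np})\to0$.

To control the tails, note that $m\tau^{(L+1)/2}=O(\sqrt p)$. Lemma 1(ii), (11) and (14) then show that

$$\sum_{|\alpha|>L}K^{|\alpha|}\big(\|\chi R_\alpha\|_q+\delta_\alpha\big)=O(1)\quad\text{for every fixed }K.$$

Take $K$ to be twice the constant in (8). The terms with $|\alpha|\ge\ell_0>L$ then contribute $O(2^{-\ell_0})$ to the norms in (16), uniformly in $n$. This proves the claim.

Let $\xi=\chi R-R^\circ F_\lambda$. By (16) and Lemma 1(iii), $\|\xi\|_2\to0$. Since $\int R\,d\gamma=0$,

$$W''-\frac1{\sqrt p}\sum_k\Big\{R^\circ(X_k)-\int R^\circ F_\lambda\,d\gamma\Big\}=\frac1{\sqrt p}\sum_k\Big\{\frac{\xi(X_k)}{F_\lambda(X_k)}-\int\xi\,d\gamma\Big\}. \tag{17}$$

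Split $\xi$ according to whether $F_\lambda\ge1/2$. Given the factors, each part produces a sum of independent centered terms on the right of (17). The part on $\{F_\lambda\ge1/2\}$ has second moment at most $2\|\xi\|_2^2$. The other part has first absolute moment at most

$$2\sqrt p\,\|\xi\|_2\,\{(P\otimes\gamma)(F_\lambda<1/2)\}^{1/2},$$

which tends to zero by (13). Hence (17) is $o_{L^1}(1)$.

**Step 4: The limit of $W_\lambda$.** The $B_\alpha$, $\alpha\in\mathcal A$, are orthonormal. They are jointly asymptotically normal by Lyapunov's theorem, because $\bar\omega\to0$.

Given the factors, the sum involving $R^\circ$ in (17) has independent terms. Their conditional variance is $\|R^\circ\|_2^2+o_P(1)$ and their conditional third moment is $O_P(1)$, by (16) and Lemma 1(iii). That sum is therefore asymptotically normal and asymptotically independent of the $B_\alpha$. The total variance is

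$$\sum_{\alpha\in\mathcal A}\delta_\alpha^2\frac{V_\ell}{v_\ell}+\sum_\alpha\delta_\alpha^2\frac p{v_\ell}=D^2+o(1).$$

The leading terms in (15) and (17) are bounded in $L^2$. So the Wasserstein-1 distance between $W_\lambda$ and $N(0,D^2)$ tends to zero. The argument applies to every sequence of values of $\lambda$ and of $(X_i,X_j)\in\mathcal G$, so the convergence is uniform in both.

**Step 5: A differential inequality.** Let $I(u)=\Phi'\{\Phi^{-1}(u)\}$. If $N$ is standard normal and $\varphi\in[0,1]$ has mean $u$, then $E(\varphi N)\le I(u)$. Indeed, the maximum is attained by the indicator of an upper tail of $N$. Couple $W_\lambda$ with $DN$ and use the uniform continuity of $I$ to obtain

$$\Pi'(\lambda)\le D\,I\{\Pi(\lambda)\}+\epsilon_n.$$

Here $\epsilon_n\to0$ does not depend on $\varphi$ or $\lambda$.

Fix $\epsilon\in(0,1/2)$, and let $\tilde\Pi$ be $\Pi$ truncated to $[\epsilon,1-\epsilon]$. The derivative of $\Phi^{-1}(\tilde\Pi)$ is at most $D+\epsilon_n/I(\epsilon)$ almost everywhere. Integrate over $[0,1]$, and let $n\to\infty$ and then $\epsilon\to0$. Uniformly over tests and over $\mathcal G$, we get

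$$E_1(\varphi\mid X_i,X_j)\le\Phi\big[\Phi^{-1}\{E_0(\varphi\mid X_i,X_j)\}+D\big]+o(1). \tag{18}$$

**Step 6: Removing the conditioning.** Consider the experiment that observes $(X_i,X_j)$ and an independent variable $Y\sim N(yD,1)$ under $H_y$. Reject when

$$Y>\Phi^{-1}\{1-E_0(\varphi\mid X_i,X_j)\}.$$

This test has the same level as $\varphi$. By (18), its power is at least $E_1\varphi-o(1)$.

Under $H_0$, the log-likelihood ratio of this experiment is

$$\rho\langle X_i,X_j\rangle-\tau/2+DY-D^2/2+o_P(1),$$

which is asymptotically $N(-d^2/2,d^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the power at level $u$ is at most $\Phi\{\Phi^{-1}(u)+d\}+o(1)$. Integrating over $u$ gives the bound on the AUC. ∎

**Remark 1.** Suppose that we observe $\sqrt{\rho_0}\,Z_0+\sqrt{1-\rho_0}\,X$ for each gene, where $X$ follows (1), $0\le\rho_0<1$, and $Z_0\sim\gamma$ is an independent common factor. The between-module correlation is then $\rho_0$, as in the block model of Hu and Zhao (2016).

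Reveal $Z_0$, and choose the third axis in the span of $X_i$, $X_j$ and $Z_0$. The profiles now depend on $X_k$ through its first three coordinates and its norm. Add a Hermite factor in $x_3$ to $\psi_\alpha$, and let the Laguerre factor use the remaining coordinates. The means of $z_1,\dots,z_4$ vanish along the third axis. Lemma 1 therefore holds with $\theta_\alpha=0$ for the new indices, and Steps 1–6 are unchanged. The upper bound thus holds with the same $d$.

### Web Appendix C: Theorems 2 and 3, and attainment in Theorem 1

**LEMMA 2:** *Assume (A1), and fix $a,b\ge0$ with $\ell=a+b\ge1$. Put $y_{ab}=y$ if $a,b\ge1$, and $y_{ab}=1$ otherwise. Under $H_y$,*

$$S_{ab}=\bar S_{ab}(y_{ab}+E_{ab})+\sqrt{v_\ell}\,N_{ab},$$

*where $\|E_{ab}\|_q=O(1/s)$ and $\|N_{ab}\|_q=O(1)$ uniformly on $\mathcal G$.*

*Suppose also that (A2) holds and $m\tau=o(p)$. Then $N_0=\sqrt n(r_{ij}-y\rho)$ and any finitely many $N_{ab}$ with $a+b\ge2$ converge jointly, without conditioning, to independent standard normal variables.*

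*Proof.* Let $Q(x)=(|x|^2/n)^{\ell/2}g_{ab}\{\sqrt n(x_1,x_2)/|x|\}$, a homogeneous polynomial of degree $\ell$. For $P$ homogeneous of degree $\ell-2l$,

$$\Delta(|x|^{2l}P)=2l(n+2\ell-2-2l)|x|^{2l-2}P+|x|^{2l}\Delta P.$$

With the coefficients in (3), the terms of $\Delta Q$ cancel in pairs. So $Q$ is harmonic.

We use a form of the Hecke–Bochner identity (Stein and Weiss, 1971, Chapter IV). Completing the square and applying the mean value property gives

$$E\{Q(w+G)e^{-u|w+G|^2}\}=Q(w)(1+2u)^{-n/2-\ell}e^{-u|w|^2/(1+2u)}=Q(w)\,Ee^{-uT}.$$

Here $T$ is chi-squared with $n+2\ell$ degrees of freedom and noncentrality $|w|^2$. Integrate against $u^{\ell/2-1}du$, and take $w=\{\rho_c/(1-\rho_c)\}^{1/2}z$. For a gene in module $c$, this yields

$$E\{g_{ab}(U_k)\mid Z_c=z\}=\rho_c^{\ell/2}J_c(z)Q(z),\qquad J_c(z)=(1-\rho_c)^{-\ell/2}E(n/T)^{\ell/2}.$$

The central chi-squared law gives $E(n/T)^\ell\le1$. Jensen's inequality gives $E(n/T)^{\ell/2}\ge(n/ET)^{\ell/2}$. Hence $J_c$ is radial and $|J_c(z)-1|\le C\rho(1+|z|^2/n)$.

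We split $S_{ab}$ into three parts.

*Modules 1 and 2* contribute $m\rho^{\ell/2}\nu_y(J_1Q)$ to the conditional mean of $S_{ab}$ given the factors. At each of $z_1,\dots,z_4$, the ratio $|z|^2/n$ has bounded moments and the first two coordinates are $O(s)$ in $L^q$. So $Q$ equals its leading monomial up to $O(s^{\ell-1})$ in $L^q$. By (7), the contribution is $\bar S_{ab}(y_{ab}+E_{ab})$.

*The other modules* contribute $\sum_{c\ge3}m_c\rho_c^{\ell/2}J_c(Z_c)Q(Z_c)$. The terms are independent. They are centered, because $Q$ has mean zero on spheres. Moreover, $J_cQ-h_a(x_1)h_b(x_2)\to0$ in every $L^q(\gamma)$, uniformly in $c$. The sum therefore has $L^q$ norm $O(\sqrt{V_\ell})$.

For $\ell\ge2$, (A2) implies $\max_cm_c^2\rho_c^\ell=o(v_\ell)$. After division by $\sqrt{v_\ell}$, Lyapunov's theorem shows that these sums are asymptotically independent normal variables, with variances $V_\ell/v_\ell+o(1)$.

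*The remainder* is, given the factors, a sum of $p$ independent centered terms. Under $\gamma$, all moments of $U_k$ converge to those of $N(0,I_2)$. Since $\|F_y\|_2=O(1)$, the moments of $g_{ab}(U_k)$ are bounded. The remainder thus has $L^q$ norm $O(\sqrt p)$.

If $m\tau=o(p)$, then $\|F_y-1\|_2\to0$. The conditional covariance matrix of the $g_{ab}(U_k)$ then tends to the identity in probability. The remainders, divided by $\sqrt p$, are therefore asymptotically independent standard normal variables, independent of the factors.

Define $\sqrt{v_\ell}N_{ab}$ as the sum of the last two parts. The limits above are uniform on $\mathcal G$, and $N_0$ is an asymptotically standard normal function of $(X_i,X_j)$. The joint convergence follows. ∎

**Proof of Theorem 2.** We have $d_L^2=\tau+\sum\bar S_{ab}^2/v_{a+b}$, with the sum as in (4). Lemma 2 gives

$$HCor_L=d_L^2\{y+o_P(1)\}+\sqrt\tau N_0+\sum\frac{\bar S_{ab}}{\sqrt{v_{a+b}}}N_{ab}.$$

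Along a subsequence on which $d_L\to\infty$, $HCor_L/d_L^2\to y$ in probability. Along one on which $d_L$ is bounded, $m\tau=O(\sqrt{v_2})=o(p)$. Then $HCor_L/d_L-yd_L$ is asymptotically standard normal. In both cases the index is $d_L$.

Let $L_0$ be the smallest integer above $2A$. As $v_{L_0}\sim p$, we have $d^2\ge c\,m^2\tau^{L_0}/p$. For $L\ge L_0$ it follows that

$$1-\frac{d_L^2}{d^2}\le C\sum_{\ell>L}\frac{2^\ell\tau^{\ell-L_0}}{\ell!}.$$

This proves the last two assertions of Theorem 2. Letting $L$ be large shows that the bound of Web Appendix B is attained up to $o(1)$, which completes the proof of Theorem 1. ∎

**Proof of Theorem 3.** Put $\sigma_C^2=1/n+v_2/p^2$ and $\mu_C=\rho+m\tau/p$. Both tend to zero. By (A2), $\max_{c\ge3}\pi_c\rho_c=o(\sigma_C)$. Hence

$$\frac{V_2}{p^2}\le C_0\rho\max_{c\ge3}\pi_c\rho_c=o(\sigma_C^2),\qquad\frac{v_1}{p^2}\le\frac1p+\max_{c\ge3}\pi_c\rho_c=o(\sigma_C).$$

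The first bound gives $\sigma_C^2\sim1/n+1/p$, and so $\mu_C/\sigma_C\sim d_C$.

By the definition of $U_k$,

$$n\,r_{ik}r_{jk}=U_{k1}U_{k2}+\tfrac12r_{ij}|U_k|^2.$$

Lemma 2 shows that $S_{ab}/p=o_P(1)$ for $a+b\in\{1,2\}$. The two profiles, multiplied by $\sqrt n$, therefore have sample variances $1+o_P(1)$. Their sample covariance is

$$S_{11}/p-S_{10}S_{01}/p^2+r_{ij}\{1+o_P(1)\}.$$

Both $S_{10}/p$ and $S_{01}/p$ equal $(m\sqrt\tau/p)\{1+o_P(1)\}+o_P(\sigma_C^{1/2})$, and $m\sqrt\tau/p\le\mu_C^{1/2}$. Their product is thus $m^2\tau/p^2+o_P(\sigma_C+\mu_C)$. Combining these facts,

$$CCor+\frac{m^2\tau}{p^2}=y\mu_C+\frac{N_0}{\sqrt n}+\frac{\sqrt{v_2}}pN_{11}+o_P(\sigma_C+\mu_C).$$

The constant on the left is the same under both hypotheses. The two noise terms are asymptotically independent and normal, with total variance $\sigma_C^2$. Treating bounded and divergent $d_C$ separately, as above, shows that the index is $d_C$. ∎

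### Web Appendix D: Proof of Corollary 1

Assumptions (A1) and (A2) hold, and $\tau\to0$. Since $v_\ell\sim p(1+m\rho^\ell)$, for each fixed $\ell$ we have

$$\frac{m^2\tau^\ell}{v_\ell}\asymp\frac{(n\rho)^\ell\min(1,m\rho^\ell)}M=(1/\rho)^{\ell(t-1)-\kappa-(\ell-\mu)_++o(1)}. \tag{19}$$

(a) If $t<t^*$, the exponent in (19) is negative for every $\ell\ge2$. So $d_L\to0$ for every $L$, and Theorem 2 gives $d\to0$. Apply Theorem 1 to the measure and to its negative.

(b) If $t>t^*$, the exponent is positive for some $\ell\ge2$. Both $\bar S_{1,\ell-1}/\sqrt{v_\ell}$ and $s$ then exceed a fixed positive power of $p$. By Lemma 2, Markov's inequality with a large $q$, and the bound on $P(\mathcal G^c)$, the rule errs with probability $O(p^{-3})$ under each hypothesis. By symmetry, every pair of genes follows $H_0$ or $H_1$ given its two labels. A union bound over the $O(p^2)$ pairs proves correctness. Once the correlation matrix is computed, each pair takes $O(p)$ operations.

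(c) By (6), $d_C^2\asymp(\rho+\tau/M)^2\min(n,p)$. The term $\rho$ contributes at most $\tau\to0$. The other term has exponent $2(t-2)-2\kappa+\min(t,\mu+\kappa)$. This is positive if $t>t_C$ and negative if $t<t_C$.

(d) The ratio in the definition of $t^*$ equals $\kappa/\ell$ for $\ell\le\mu$, and $1-(\mu-\kappa)/\ell$ for $\ell\ge\mu$. If $\mu\le\kappa$, it is at least 1 and tends to 1. If $\mu>\kappa$, it is below 1 for $\ell\ge\mu$. It is also at least $\kappa/\mu$, with equality at $\ell=\mu$. ∎
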